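# Prices versus Allocations: A Polynomial Gap between the Two Classical Decomposition Schemes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A program in which $K$ divisions share $m$ resources can be coordinated either by announcing prices or by handing out allocations. Larsson et al. (1996) equip subgradient optimization with a convergent lower bound and apply it to an allocation scheme for multicommodity flows. We ask how soon *any* allocation scheme can terminate.

Let supplies equal one, let shadow prices lie in $[0,1]$, and let $K$ and the inverse accuracy be polynomial in $m$. Coordination by prices then takes $O(m\log m)$ iterations. We prove that coordination by allocations is polynomially slower when each division returns, per iteration, its cost and one subgradient of its own choosing.

- Every method whose trial allocations respect the supplies needs $\Omega(m^{3/2}/\sqrt{\log m})$ iterations on some linear program with $m^6$ divisions. Equally many are needed merely to certify a given near-optimal allocation.
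- If the trial allocations are unrestricted, then $\Omega(m^{4/3}/\log^{2/3}m)$ iterations are still needed, already with at most $m$ divisions.

Both results allow randomization and unlimited computation. We also show that the gap is no more than polynomial. We construct a method with feasible trial allocations that certifies accuracy $\varepsilon$ in $O(m^3\log^6(mK/\varepsilon))$ iterations. This drops to $O(m^2\log^5(mK/\varepsilon))$ if trial allocations may exceed the supplies by a logarithmic factor.

The upper and lower exponents do not meet. The hard instances are general block-angular linear programs, not network problems.

## 2 Price-Directive and Resource-Directive Methods

Let $K\ge2$, and let $f_1,\dots,f_K:\Re^m\to\Re$ be convex, with all subgradients in $[-1,0]^m$. We study

$$[\mathrm P]\qquad f^*=\min_{y\in Y}f(y),\qquad f(y)=\sum_{k=1}^K f_k(y_k),\qquad Y=\Big\{y\in\Re_+^{mK}\;\Big|\;\sum_{k=1}^K y_k=\mathbf 1\Big\}.$$

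Since $f_k(y_k)=\min\{f_k(u)\mid u\le y_k\}$, a polyhedral $f_k$ is the value function of a linear program with right-hand side $y_k$. In our hard instances these programs have size polynomial in $m$.

**Definition 1.** *(Methods.)* In an iteration of a *price-directive* method, the coordinator announces $p\in[0,1]^m$. Each division returns a minimizer of $f_k(y_k)+p^Ty_k$ over $[0,1]^m$, together with its cost.

In an iteration of a *resource-directive* method, the coordinator announces a trial allocation $y$. Each division returns $f_k(y_k)$ and one element of $\partial f_k(y_k)$. The method

- is *strict* if always $y\in Y$;
- has *overdraft* $\varrho$ if always $y\ge0$ and $\sum_ky_k\le\varrho\mathbf 1$;
- is *unrestricted* if $y\in\Re^{mK}$ may be arbitrary.

In all cases the output must lie in $Y$. The coordinator may randomize and compute without limit. It has no control over which subgradient is returned, and that choice may depend on earlier iterations. A reported bound $\mathtt{LBD}$ is *valid* if $\mathtt{LBD}\le f^*$ for every instance consistent with the replies.

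Price-directive methods include that of Dantzig and Wolfe (1960). Resource-directive methods go back to Kornai and Lipták (1965); see also Geoffrion (1970) and Kennington and Shalaby (1977). The definition covers subgradient, cutting plane and bundle schemes for [P], including those that keep a separate model of each division. For linear programs, either kind of iteration asks every division to solve one linear program.

Classical results (Nemirovski and Yudin, 1983) give $O(mK\log(mK/\varepsilon))$ strict iterations. They also give a lower bound of order $m\log(1/\varepsilon)$, already for $K=2$. Dong et al. (2022) minimize the total number of calls to individual divisions, but their lower bound again amounts to order $m\log(1/\varepsilon)$ calls per division. The round bounds of Nemirovski (1994), Arjevani and Shamir (2015) and Bubeck et al. (2019) for parallel and distributed optimization do not exceed the dimension. We know of no earlier result that separates the two kinds of method by a power of $m$.

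The remaining results of this section are standard (cf. Nemirovski et al., 2010). We prove them in the form needed later. A *centroid process* starts from $Z_0=[0,1]^m$ and sets
$$Z_{s+1}=\{z\in Z_s\mid (g^s)^T(z-z^s)<0\},$$
where $z^s$ is the centroid of $Z_s$ and the normal $g^s$ is arbitrary. It stops if the set becomes empty.

**Lemma 2.** *Let $0<\gamma<1$. After at most $\lfloor3m\ln(1/\gamma)\rfloor+1$ steps, for every $z\in Z_0$ there is a $z'\in Z_0$ such that $(1-\gamma)z+\gamma z'$ has been removed.*

*Proof.* A cut through the centroid leaves at most the fraction $1-1/e$ of the volume (Grünbaum, 1960). The remaining volume is therefore less than $\gamma^m$, which is the volume of $(1-\gamma)z+\gamma Z_0$. □

**Lemma 3.** *Let $0<\delta\le m$. Suppose that each announced price $p^s$ is answered by some $y^s\in[0,1]^{mK}$ and its cost, and put $g^s=\sum_ky_k^s-\mathbf 1$. After $O(m\ln(mK/\delta))$ suitably chosen prices, one can compute $y\in Y$ with*
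$$f(y)\le V+\delta,\qquad V=\max_s\{f(y^s)+(g^s)^Tp^s\}.$$

*Proof.* Generate the prices by the centroid process with normals $-g^s$, and take $\gamma=\delta/(mK)$. By Lemma 2, for every $p\in[0,1]^m$ there are $s$ and $p'\in[0,1]^m$ with
$$(g^s)^T(p-p^s)\le\gamma(g^s)^T(p-p')\le\delta.$$
Hence $\min_s\{f(y^s)+(g^s)^Tp\}\le V+\delta$ on $[0,1]^m$. The minimax theorem gives convexity weights $\mu_s$ with
$$\sum_s\mu_sf(y^s)+\Big\|\Big(\sum_s\mu_sg^s\Big)_+\Big\|_1\le V+\delta .$$
Starting from $\sum_s\mu_sy^s$, withdraw the excess of each resource. This raises the cost by at most the second term. Then distribute the unused resources, which does not raise the cost. □

For exact price responses, $V\le f^*$ by weak duality. This yields the following.

**Proposition 4.** *For $0<\varepsilon\le1$, a price-directive method finds $y\in Y$ and a valid bound with $f(y)-\mathtt{LBD}\le\varepsilon$ in $O(m\ln(mK/\varepsilon))$ iterations.*

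## 3 A Lower Bound on the Number of Iterations

Throughout Sections 3 and 4, $m$ is sufficiently large, $n=\lfloor m/4\rfloor$, and $\ell=\lfloor n/4\rfloor$.

The hard instance contains a chain of about $\sqrt m$ special divisions. Each occupies the coordinator for $\ell$ iterations before it reveals how to recognize the next. Until then, the next one behaves like an ordinary division on small allocations. The supplies are too scarce to test all divisions on large ones.

The delay comes from a *lock*
$$\kappa_\zeta(z)=\max_{1\le i\le n}(-\zeta_iz_i),\qquad \zeta\in\{\pm1\}^n.$$
This is a classical hard function. The next lemma is a version of the arguments of Braun et al. (2017) and Garg et al. (2021).

**Lemma 5.** *Let $\zeta$ be uniformly distributed. Subgradients of $\kappa_\zeta$ can be selected so that, with probability at least $1-e^{-n/8}$, any $\ell$ adaptively chosen queries all satisfy $\kappa_\zeta(z)\ge0$.*

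*Proof.* Inspect the signs $\zeta_i$ in order of nonincreasing $|z_i|$, breaking ties by index, and stop at the first $i$ with $\zeta_iz_i\le0$. Then $\kappa_\zeta(z)=|z_i|$, and $-\zeta_ie_i$ is a subgradient. The reply depends only on inspected signs. Hence each first inspection of a sign causes a stop with conditional probability at least $1/2$.

If a query has $\kappa_\zeta(z)<0$, then all $n$ signs have been inspected, and fewer than $\ell\le n/4$ of the first inspections caused a stop. By Hoeffding's inequality, this has probability at most $e^{-n/8}$. □

Both lower bound proofs use the following two devices.

*Normalization.* We construct convex polyhedral functions $F_k$ with subgradients in $[-\Lambda,\Lambda]^m$, write $F=\sum_kF_k$, and put
$$f_k(y_k)=\frac{F_k(y_k)}{2\Lambda}-\frac12\mathbf 1^Ty_k.\tag{1}$$
This is an instance of [P] with $f=F/(2\Lambda)-m/2$ on $Y$. Replies for $F_k$ and for $f_k$ carry the same information.

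*Surrogate runs.* We draw the instance at random, count the output as one more trial allocation, and split the iterations into stages $r=1,\dots,T-1$ of length $\ell$. The method is run against *surrogate* replies, which in each stage use only part of the random data. The run is *faithful* if every surrogate reply is the true value and a true subgradient. Divisions that give the surrogate reply whenever it is correct, and any correct reply otherwise, reproduce every faithful run. By averaging, a probability bound for the random instance holds for some fixed instance.

**The instance.** Put
$$K=m^6,\qquad T=\Big\lfloor\tfrac1{256}\sqrt{n/\ln m}\Big\rfloor,\qquad \beta=\frac1{8T}.$$
Let $v_1=e_1\in\Re^n$, extend it uniformly at random to an orthonormal system $v_1,\dots,v_T$, and put $v_{T+1}=0$. Let $w_i=v_1+\dots+v_i$, with $w_0=0$.

Split the first $4n$ coordinates of $y_k$ into four vectors in $\Re^n$. Division $k$ sees only
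$$x_k=3T\big(y_k^{(1)}-y_k^{(2)}\big)+v_1/K,\qquad z_k=3T\big(y_k^{(3)}-y_k^{(4)}\big).\tag{2}$$
On $Y$ we have $\sum_kx_k=v_1$ and $\sum_kz_k=0$. Conversely, vectors with these sums arise from a point of $Y$ whenever, in each coordinate, the absolute values of the $x_k-v_1/K$ sum to at most $6T$, and likewise for the $z_k$. To see this, take positive and negative parts and give the unused amounts to any one division. These amounts are equal within each pair of resources.

Fix a norm $N(x)=\|Ex\|_1$ on $\Re^n$, where $E$ has $O(n)$ rows, such that $\|x\|_2\le N(x)\le2\|x\|_2$. Such a norm exists by Figiel et al. (1977). Let $D$ be its dual unit ball, and let $\sigma_S$ denote the support function of a set $S$. Define
$$G_r=\operatorname{conv}\bigcup_{i=0}^r\big(w_i+(2-i/T)D\big),\qquad G=G_T,$$
so that
$$\sigma_{G_r}(x)=\max_{0\le i\le r}\big\{w_i^Tx+(2-i/T)N(x)\big\}\le3TN(x).\tag{3}$$
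The function $\sigma_G$ serves the same purpose as the wall function of Bubeck et al. (2019). It lets a chain of hidden directions, as in Nemirovski (1994), reach length about $\sqrt n$.

Division 1 is the *outlet*, with cost $\sigma_{A_0}(x)$, where $A_0=\{p\in G\mid v_1^Tp\le1\}$.

Among the other divisions, *relays* $1,\dots,T$ are drawn uniformly without repetition. Relay $j$ has an independent uniform $\zeta_j\in\{\pm1\}^n$ and the cost
$$\max\Big\{\sigma_{A_j}(x),\ \ \sigma_{C_j}(x)-\beta,\ \ 3T\big(N(x)+\kappa_{\zeta_j}(z)\big)-\beta\Big\},\tag{4}$$
where
$$A_j=\{p\in G\mid |v_j^Tp|\le\beta,\ |v_{j+1}^Tp|\le\beta\},\qquad C_j=\{p\in G\mid |(v_j-v_{j+1})^Tp|\le2\beta\}.$$

All remaining divisions are *ordinary*, with cost $\sigma_G(x)$.

The *broken* instance $F^\circ$ is obtained by making relay $T$ ordinary. In both instances, the subgradients with respect to $y_k$ have entries of size at most $18T^2\le m/4$. We apply (1) with $\Lambda=m/4$.

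Finally, fix $y^0\in Y$ with $x_1=v_1$, all other $x_k$ equal to zero, and all $z_k$ equal to zero. This point does not depend on the random data.

**Lemma 6.** *$\min_YF\le1/4$, and $7/8\le\min_YF^\circ\le F^\circ(y^0)\le1$.*

*Proof.* Give relay $j$ the vectors $x=v_j-v_{j+1}$ and $z=3\zeta_j$. Give the outlet $x=0$ and $z=-3\sum_j\zeta_j$, and give all others zero vectors. This corresponds to a point of $Y$. Since $N(v_j-v_{j+1})<3$, each relay costs at most $2\beta$, so the total is at most $1/4$.

The vector $w_T$ belongs to $G$, to $A_0$, and to $C_j$ for every $j<T$. Hence, on $Y$,
$$F^\circ\ge\sum_kw_T^Tx_k-T\beta=7/8.$$
Lastly, $F^\circ(y^0)=\sigma_{A_0}(v_1)\le1$. □

**The surrogate replies.** In stage $r$ we make three changes to the instance:

- the relays $l>r$ are treated as ordinary;
- $G$ is replaced by $G_r$ everywhere;
- in relay $r$, the middle term of (4) and the constraint $|v_{r+1}^Tp|\le\beta$ are deleted, and the lock is evaluated as in Lemma 5.

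Each division returns a subgradient of a largest term. All choices follow fixed rules that use only the retained data.

Every support function evaluated in stage $r$ has the form $\sigma_{G_r\cap P}(x)$, where $P\ni0$ is a polyhedron determined by $v_1,\dots,v_r$. Its subgradient is a maximizer $p\in G_r\cap P$. By linear programming duality, we can also choose $x'$ with
$$\sigma_{G_r\cap P}(x)=\sigma_{G_r}(x')+\sigma_P(x-x').\tag{5}$$
Let $p'$ be the component of $p$ orthogonal to $v_1,\dots,v_r$. The definition of $G_r$ gives $\|p'\|_2\le4$. We call $x'$ and $p'$ the *test vectors* of the evaluation.

**Lemma 7.** *Suppose that both test vectors $u$ satisfy $|v_l^Tu|\le\beta\|u\|_2/4$ for all $l>r$. Let $P'$ arise from $P$ by adding any of the constraints $|v_l^Tp|\le\beta$, $l>r$. Then $\sigma_{G\cap P'}(x)=\sigma_{G_r\cap P}(x)$ and $p\in\partial\sigma_{G\cap P'}(x)$.*

*Proof.* For $l>r$ we have $v_l^Tx'\le N(x')/T$. At $x'$, the terms defining $\sigma_G$ in (3) therefore do not increase beyond the index $r$, and $\sigma_G(x')=\sigma_{G_r}(x')$. By (5),
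$$\sigma_{G\cap P'}(x)\le\sigma_G(x')+\sigma_P(x-x')=p^Tx.$$
Moreover, $|v_l^Tp|=|v_l^Tp'|\le\beta$ for $l>r$, so that $p\in G\cap P'$. Both claims follow. □

**Lemma 8.** *For any method with overdraft $m$, the surrogate run is faithful to both $F$ and $F^\circ$ with probability at least $0.9$.*

*Proof.* Consider the following events in a stage $r$.

(a) Some test vector $u$ has $|v_l^Tu|>\beta\|u\|_2/4$ for some $l>r$.

(b) Some relay $l>r$ receives an allocation with $3T(N(x)+\|z\|_\infty)>\beta$.

(c) Relay $r$ receives an allocation with $\kappa_{\zeta_r}(z)<0$.

Suppose that none of them occurs. Lemma 7 with $P'=P$ shows that the replies of the ordinary divisions, the outlet and the relays $j<r$ are correct.

For relay $r$, inequality (3) and $\kappa_{\zeta_r}(z)\ge0$ show that the middle term of (4) is dominated by the last. Lemma 7 handles the first term.

For a relay $l>r$, the last two terms of (4) are nonpositive. The first is nonnegative, since $0\in A_l$. Lemma 7 with $P=\Re^n$ shows that the surrogate reply is correct, whether this division is a relay or is ordinary. The run is thus faithful to both instances.

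It remains to bound the probabilities. Up to the end of stage $r$, the surrogate run depends only on the method's random choices, on $v_1,\dots,v_r$, and on the positions and signs of the first $r$ relays. Condition on these data.

Each $v_l$ with $r<l\le T$ is then uniform on the unit sphere of a space of dimension $n-r\ge n/2$. For a uniform unit vector $v$ in dimension $d$, one has $\Pr(|v^Tu|>\eta\|u\|_2)\le2e^{-d\eta^2/2}$ (Ball, 1997). A single test therefore fails with probability at most
$$2e^{-n/(4096T^2)}\le2m^{-16}.$$
There are at most $mT$ iterations, with at most $4KT$ tests in each. Event (a) thus has total probability $o(1)$.

Under the same conditioning, the position of relay $l>r$ is uniform among at least $K-T$ divisions. By (2),
$$3T(N(x_k)+\|z_k\|_\infty)\le18T^2\|y_k\|_1+6T/K.$$
Event (b) therefore requires $\|y_k\|_1>1/(288T^3)$. Since $\sum_k\|y_k\|_1\le m^2$, at most $288m^2T^3$ divisions receive this much in one iteration. Summing over the iterations and over $l$, event (b) has probability at most
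$$\frac{288m^3T^5}{K-T}=O(m^{-1/2}).$$

Finally, $\zeta_r$ is not used before stage $r$, and during that stage it is used only through the lock replies. By Lemma 5, event (c) has total probability at most $Te^{-n/8}$. □

We can now state the main result.

**Theorem 9.** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$ and $K=m^6$. Let a resource-directive method that is strict, or has overdraft at most $m$, perform at most $c\,m^{3/2}/\sqrt{\ln m}$ iterations.*

*(i) For some polyhedral instance and some choice of subgradients, its output satisfies $f(y)>f^*+1/m$ with probability at least $0.9$.*

*(ii) For some polyhedral instance with $f(y^0)\le f^*+1/(4m)$ and some choice of subgradients, every valid bound satisfies $\mathtt{LBD}<f^*-1/m$ with probability at least $0.9$. The allocation $y^0$ is known in advance.*

*Proof.* For small $c$, the iterations and the output fit into $T-1$ stages. Consider a run that is faithful to both instances. At the output, $F(y)=F^\circ(y)\ge7/8$, whereas $\min_YF\le1/4$. After the scaling (1), the error is at least $5/(4m)$. With Lemma 8, this proves (i).

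For (ii), take the broken instance. Its replies are also consistent with the unbroken instance. By Lemma 6, the optimal value of the latter is smaller by at least $5/(4m)$, and a valid bound cannot exceed that value. The claim about $y^0$ also follows from Lemma 6. □

On these instances, prices achieve $f(y)-\mathtt{LBD}\le1/m$ in $O(m\log m)$ iterations. No choice of step lengths, averaging weights or cutting plane model lets an allocation scheme match this.

## 4 Unrestricted Trial Allocations

The proof above uses scarcity to hide the relays. We now show that a polynomial gap remains when every division may be tested at any point. Here a lock is hidden behind a secret address, and a further division links the locks into a chain.

**Theorem 10.** *There is a constant $c>0$ such that, for all sufficiently large $m$, there is a $K\le m$ with the following property. Let an unrestricted resource-directive method perform at most $c\,m^{4/3}/\ln^{2/3}m$ iterations. Then, for some polyhedral instance and some choice of subgradients, its output satisfies $f(y)>f^*+m^{-2}$ with probability at least $0.9$.*

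*Proof.* Put
$$d=\lceil80\ln m\rceil,\qquad Q=300T,\qquad s=Qd,\qquad \theta=6/Q,\qquad K=TsQ+1,$$
where $T$ is now the largest integer for which $K(d+2)\le m/2$. Then $T$ is of order $(m/\ln^2m)^{1/3}$.

*The instance.* One division is the *hub*. The others are *gates*, arranged in $T$ layers. Each layer has $s$ groups of $Q$ gates.

Each gate owns $d+2$ resources. If it holds the vector $y$ of these, it sees
$$(a,x,w)=2y-\mathbf 1\in\Re\times\Re^d\times\Re.$$
If the hub holds the vector $y$ of the same resources, it sees the *copy* $\mathbf 1-2y$. Another $2n$ resources are common. From these, each gate forms $z=K(y^+-y^-)\in\Re^n$, while the hub ignores them. Any remaining resources are ignored by all divisions.

Every gate pays the sum of its holdings of resources owned by other gates. In addition, an ordinary gate pays
$$\varphi=7\max\{0,M-a\},\qquad M=\max\{\|x\|_\infty,|w|,\|z\|_\infty\}.$$

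In each group, one gate is *selected*, uniformly and independently. It receives independent uniform data $u\in\{\pm1\}^d$, $\omega\in\{\pm1\}$ and $\zeta\in\{\pm1\}^n$. In place of $\varphi$, it pays
$$\max\Big\{\varphi,\ \ \tfrac8du^Tx-7a+|w|+2\kappa_\zeta(z),\ \ \tfrac8du^Tx-7a-\omega w\Big\}.\tag{6}$$

Let $\xi$ collect the hub's copies. Let $\bar a_j$, $\bar x_j$ and $\bar w_j$ be the averages of $a$, $u^Tx/d$ and $\omega w$ over the selected gates of layer $j$, evaluated at $\xi$. Let $X$ be the polytope of those $\xi$ for which $\|x\|_\infty\le a$ and $|w|\le a$ at every gate, and the values $a$ sum to at most one in every group.

The hub pays the maximum of $4\operatorname{dist}_\infty(\xi,X)$ and the affine functions
$$1-\bar a_1,\qquad B_j=\bar a_j-\bar x_j-\theta\quad(j\le T),\qquad H_j=2\bar w_j-\bar a_j-\bar a_{j+1}-\theta\quad(j<T).$$
These affine functions are 4-Lipschitz in the maximum norm. We apply (1) with $\Lambda=8K$.

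All costs are nonnegative on $Y$. Give each selected gate $(a,x,w,z)=(1,u,\omega,\zeta)$, give the other gates zero vectors, and give the hub all remaining resources. Then all costs vanish, so $\min_YF=0$.

*The surrogate replies.* In stage $r$ we make three changes:

- the gates of layers $l>r$ are treated as ordinary;
- the last term of (6) is deleted in layer $r$, whose locks are evaluated as in Lemma 5;
- the hub drops $B_l$ for $l>r$ and $H_l$ for $l\ge r$.

Up to the end of stage $r$, the run is then independent of all random data of the layers $l>r$. It is also independent of the signs $\omega$ of layer $r$.

For each query, let $\xi'$ be a nearest point to $\xi$ in $X$, in the maximum norm. We claim that, with probability $1-o(1)$, the following hold at every iteration of every stage $r$.

(a) At the selected gates of layers $l>r$, we have $u^Tx/d\le M/2$.

(b) At the selected gates of layer $r$, we have $\kappa_\zeta(z)\ge0$.

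(c) At $\xi'$, we have $\bar a_l\le\theta/2$ for all $l>r$.

(d) At $\xi'$, we have $2\bar w_r\le\bar a_r+\theta$.

By Hoeffding's inequality, one case of (a) fails with probability at most $e^{-d/8}\le m^{-10}$. By Lemma 5, (b) fails for a given gate with probability at most $e^{-n/8}$.

In (c), $s\bar a_l$ is a sum of independent variables in $[0,1]$, with total mean at most $s/Q=d$. Hence $\mathbb E\,e^{s\bar a_l}\le e^{(e-1)d}$. Since $s\theta/2=3d$, one case of (c) fails with probability at most $e^{-d}$.

In (d), the selected gates of layer $r$ satisfy $\sum w^2\le s\bar a_r$. If $\bar a_r=0$, then (d) holds. Otherwise Hoeffding's inequality bounds the failure probability by
$$\exp\Big(-\frac{s(\bar a_r+\theta)^2}{8\bar a_r}\Big)\le e^{-s\theta/2}=e^{-3d}.$$
There are $O(m^3)$ cases in all, which proves the claim.

Under (a)–(d) the run is faithful. By (a), the last two terms of (6) are at most $7(M-a)\le\varphi$ in the layers $l>r$. By (b), the last term is dominated by the middle one in layer $r$.

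On $X$ we have $|\bar x_l|\le\bar a_l$ and $|\bar w_l|\le\bar a_l$. Conditions (c) and (d) therefore make every function dropped by the hub nonpositive at $\xi'$. At $\xi$, each of them is then at most $4\operatorname{dist}_\infty(\xi,X)$.

*The output.* Assume (a)–(d), and suppose that the output has $F(y)\le\eta$, where $\eta=\theta/30$. The gates' holdings of each other's resources total at most $\eta$. Each coordinate of the hub's copy thus differs from the gate's own coordinate by at most $2\eta$.

The last term of (6) is 16-Lipschitz in the maximum norm. Averaging it over the selected gates of layer $j$, and then using $B_j\le\eta$, we obtain at $\xi$
$$\bar w_j\ge8\bar x_j-7\bar a_j-33\eta\ge\bar a_j-8\theta-41\eta.$$
Now $H_j\le\eta$ gives
$$\bar a_{j+1}\ge\bar a_j-17\theta-83\eta\ge\bar a_j-20\theta.$$
Since $\bar a_1\ge1-\eta$, it follows that $\bar a_T\ge1-20T\theta=3/5$.

On the other hand, (c) and $\operatorname{dist}_\infty(\xi,X)\le\eta/4$ give $\bar a_T\le\theta/2+\eta/4<3/5$. This is a contradiction.

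Hence $f(y)-f^*>\eta/(16K)\ge m^{-2}$ for large $m$. The $T-1$ stages contain $(T-1)\ell$ iterations, which is of order $m^{4/3}/\ln^{2/3}m$. □

## 5 A Resource-Directive Bounding Procedure

Scarcity might seem to force a number of iterations that grows as a power of $K$. We show that it does not.

The divisions search for their responses to a given price. They draw additional resources only when their gain covers a surcharge. The exponential surcharge is borrowed from parallel packing algorithms (Luby and Nisan, 1993; Young, 2001). Querying between an incumbent and a candidate is the in-out idea of Ben-Ameur and Neto (2007).

Put $H=\ln(3m)$. Fix $\bar y\in Y$, a price $p\in[0,1]^m$, and $0<\Delta\le m$. Write $\phi_k(y)=f_k(y)+p^Ty$. For each division, the coordinator keeps

- a current point, initially $\bar y_k$;
- a record $e_k\in\Re^m_+$ of drawn resources, initially zero;
- a centroid process in $[0,1]^m$.

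The surcharge $\pi$ is updated after each iteration by
$$\pi_i=\frac{\Delta}{8m}\exp\Big(\sum_k(e_k)_i\Big),\qquad i=1,\dots,m.$$

Each division performs a sequence of *searches*, taking one step per iteration. A search starts with $a$ equal to the current point, $z$ equal to the current centroid, and $\lambda=0$. One step is as follows.

1. Put $\lambda'=\min\{1,\ (1+\frac1{2H})\lambda+\frac1{2K}\}$. Query $y=a+\lambda'(z-a)$, and obtain $g\in\partial\phi_k(y)$.
2. If $g^T(z-a)<-\pi^Tz$, *accept*: make $y$ the current point, add $(\lambda'-\lambda)z$ to $e_k$, and set $\lambda=\lambda'$.
3. If the step was not accepted, or if $\lambda'=1$, cut through $z$ with the normal $g+\pi$ and start a new search.

A division is finished once its centroid process satisfies the conclusion of Lemma 2 with $\gamma=\Delta/(16mK)$. From then on it receives the zero allocation.

Let $\hat y_k$ minimize $\phi_k$ among $\bar y_k$ and the points queried so far, and put
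$$\Gamma=\sum_k\big(\phi_k(\bar y_k)-\phi_k(\hat y_k)\big).$$
The procedure stops when $\Gamma\ge\Delta/8$, or when all divisions are finished.

**Lemma 11.** *The procedure has overdraft $H+2$ and uses $O(mH\ln(2K)\ln(mK/\Delta))$ iterations. If it stops with $\Gamma\ge\Delta/8$, then*
$$f(\hat y)+p^T\Big(\sum_k\hat y_k-\mathbf 1\Big)\le f(\bar y)-\Delta/8.\tag{7}$$
*Otherwise, $f^*\ge f(\bar y)-5\Delta/8$.*

*Proof.* A search has $O(H\ln(2K))$ steps, which together with Lemma 2 gives the iteration count. Inequality (7) restates $\Gamma\ge\Delta/8$.

Let $\Gamma'\le\Gamma$ be the total decrease of $\sum_k\phi_k$ at the current points. We show by induction that
$$\|\pi\|_1\le\Delta/8+2\Gamma'.\tag{8}$$
This holds initially. At the start of an iteration, (8) gives $\|\pi\|_1\le3\Delta/8$, and hence $\sum_ke_k\le H\mathbf 1$. Since $\lambda z\le e_k$,
$$(\lambda'-\lambda)z\le\frac{e_k}{2H}+\frac{\mathbf 1}{2K}.\tag{9}$$
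Thus $\sum_ke_k$ grows by a vector $b\le\mathbf 1$, and $\|\pi\|_1$ grows by at most $2\pi^Tb$. By the subgradient inequality at $y$, an accepted step lowers $\phi_k$ by at least $(\lambda'-\lambda)\pi^Tz$. So $\Gamma'$ grows by at least $\pi^Tb$, which proves (8).

At all times the current point is at most $\bar y_k+e_k$, and $a+\lambda z\le\bar y_k+e_k$. The query is therefore at most $\bar y_k+e_k+(\lambda'-\lambda)z$. Summing over $k$ and using (9) gives the overdraft $H+2$.

Suppose now that the procedure stops with $\Gamma<\Delta/8$. A point $y'$ removed in Step 3 satisfies $(g+\pi)^T(y'-z)\ge0$. Therefore
$$\phi_k(y')+\pi^Ty'\ \ge\ \phi_k(y)+(1-\lambda')g^T(z-a)+\pi^Tz\ \ge\ \phi_k(y)\ \ge\ \phi_k(\hat y_k).$$
The middle inequality holds in both cases of Step 3. Since $\pi$ never decreases and $y'\ge0$, the outer inequality remains true for the final surcharge.

Let $y^*$ solve [P]. By Lemma 2, some removed point lies within $\gamma$ of $y_k^*$ in the maximum norm. In that norm, $\phi_k+\pi^T(\cdot)$ is $2m$-Lipschitz. Hence
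$$\phi_k(y_k^*)+\pi^Ty_k^*\ge\phi_k(\hat y_k)-\frac{\Delta}{8K}.$$
Summing over $k$ gives $f^*+\|\pi\|_1\ge f(\bar y)-\Gamma-\Delta/8$. With (8), the claim follows. □

**Theorem 12.** *Let $0<\varepsilon\le1$ and $L=\ln(mK/\varepsilon)$. For every instance of* [P], *a deterministic resource-directive method with overdraft $2+\ln(3m)$ finds $y\in Y$ and a valid bound with $f(y)-\mathtt{LBD}\le\varepsilon$ in $O(m^2L^5)$ iterations. A deterministic strict method does so in $O(m^3L^6)$ iterations.*

*Proof.* We maintain $\bar y\in Y$ and a valid bound with $f(\bar y)-\mathtt{LBD}\le\Delta$. Initially $\Delta=m$ is admissible, since $f(0)-m\le f\le f(0)$ on $Y$.

Apply Lemma 3 with $\delta=\Delta/16$, and answer each price by the procedure above. If some call ends with $\Gamma<\Delta/8$, then $f(\bar y)-5\Delta/8$ is a valid bound. Otherwise (7) holds for every call, and Lemma 3 yields a point of $Y$ of cost at most $f(\bar y)-\Delta/16$.

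In either case, $\Delta$ can be replaced by $15\Delta/16$. We need $O(L)$ such reductions. Each makes $O(mL)$ calls, and each call takes $O(mL^3)$ iterations. This proves the first claim.

For the strict method, note that the queries of one iteration lie in $[0,1]^m$ and have total $\ell_1$-norm at most $m(H+2)$. Put each division whose query has norm above $1/2$ in a batch of its own. Pack the others greedily into batches of total norm at most one. If only one batch results, split it in two.

This gives $O(mH)$ batches, each of which respects the supplies. Serve one batch per iteration, and give the unused resources to a division outside the batch. □

Table 1 collects the results. In each of the three resource-directive models, the worst-case number of iterations exceeds that of price-directive coordination by a power of $m$. The exact exponents remain open.

**Table 1.** Worst-case iteration counts for $K\le m^6$ and $\varepsilon=m^{-2}$

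| Method | Necessary | Sufficient |
|---|---|---|
| Price-directive | | $O(m\log m)$ |
| Resource-directive, unrestricted | $\Omega(m^{4/3}/\log^{2/3}m)$ | $O(m^2\log^5m)$ |
| Resource-directive, overdraft $2+\ln(3m)$ | $\Omega(m^{3/2}/\sqrt{\log m})$ | $O(m^2\log^5m)$ |
| Resource-directive, strict | $\Omega(m^{3/2}/\sqrt{\log m})$ | $O(m^3\log^6m)$ |
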